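# FIRST-TOKEN SINKS CAN BLOCK GENERALIZATION: A SHARP SAMPLE THRESHOLD FOR CAUSAL TRANSFORMERS WITH FROZEN LOWER BLOCKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Causal language models often place much of their attention on the first token. A recent analysis derives this sink from gradient descent in a two-block, attention-only Transformer with a frozen first block, and argues that it is compatible with correct prediction. That argument concerns the training sequences. We show that it cannot be extended to held-out sequences, and we determine how many samples the sink costs. We keep the model, allow $L$ frozen blocks, and train with small steps on bigrams, each shown in $k$ unrelated sequences of length $T$. For $L$ at most a small constant times $\ln T$, there is a sharp threshold $k^*$. Below it, the sink forms and the training loss vanishes, yet at every step the correct token has probability within a constant factor of uniform guessing in new contexts. Above it, the bigrams are learned. For two blocks, $k^*=(c_*+o(1))\ln T$ with $0.44<c_*<0.47$. In general $k^*=(\Theta(\ln T/L))^L$, which is a positive power of $T$ at logarithmic depth. Without the causal mask, two examples per bigram suffice.

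## 1 INTRODUCTION

Trained Transformers often concentrate attention on the first position, whatever token it holds (Xiao et al., 2024). Anonymous (2026) explains this *attention sink* through training dynamics. Causal averaging copies the first token into every hidden state, so its value grows fastest and attention follows. The same work calls the sink benign, because the model still predicts its training labels.

In the dataset used for that first-token result, no token occurs twice. The first token therefore identifies the label, and there is no rule to carry over to a new sequence. This leaves a question open:

*If the data contain a rule, how often must it be repeated before gradient descent prefers it to the sink?*

We answer this for the simplest rule, in which the last token determines the next one. Our contributions are the following.

- **A sharp threshold.** With frozen lower blocks and small steps, we locate the required number of repetitions up to a factor $1\pm\varepsilon$. The lower bound holds at every training step, so neither early stopping nor longer training avoids it.
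- **A cost that grows with depth.** The threshold is $(c_*+o(1))\ln T$ in the original two-block model and $T^{\Omega(1)}$ at a depth proportional to $\ln T$. The same networks without the mask need two repetitions.
- **A limit equation.** For two blocks, the attention profile before the sink forms converges to the solution of an ordinary differential equation. Its blow-up point determines $c_*$.

## 2 RELATED WORK

**Attention Sink.** Sinks have been explained as a way to limit mixing (Barbero et al., 2025) and proved necessary for some tasks (Ran-Milo, 2026). Wu et al. (2025) show that causal masking favors early positions more strongly with depth. Chowdhury (2026) computes this bias at initialization from powers of the causal averaging matrix. The powers of a logarithm found there also drive our Lemma A.2. Seddik (2026) shows that fixed causal pooling helps when early tokens carry the signal. We study what the bias costs over a whole training run when they do not.

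**Training Dynamics of Transformers.** Our model and gradient formulas come from Anonymous (2026), the closest work. Tian et al. (2023) analyze competition between tokens in one layer. Varre et al. (2026) prove that gradient flow in a value–softmax model preserves the initial order of the values and drives attention to the leader. Lemma C.1 adapts their order-preservation idea to a causal kernel, discrete steps and a competitor that breaks the order.

**Generalization of Attention.** Magen et al. (2024) and Sakamoto & Sato (2025) give signal-to-noise conditions for benign overfitting in one attention layer without a causal mask. Our data have no label noise, and the threshold is created by the mask. The failure is a form of gradient starvation (Pezeshki et al., 2021). To our knowledge, no earlier work proves a sample lower bound caused by the first-token sink.

## 3 PROBLEM SETUP

**Transformer.** Let $H^{(0)}\in\mathbb R^{T\times d}$ contain the one-hot input tokens. Let $A_{ij}=\mathbf 1\{j\le i\}/i$ be the causal averaging matrix. A block with zero query–key matrix, identity value matrix and concatenated output computes
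$$H^{(\ell+1)}=[H^{(\ell)},\,AH^{(\ell)}].$$
We freeze $L\ge1$ such blocks and write $H=H^{(L)}$, with rows $h_1,\dots,h_T$. The model of Anonymous (2026) is the case $L=1$.

**Prediction.** With $\mathcal S$ the softmax, the last block computes the attention vector $a=\mathcal S(HW_{QK}^\top h_T)$ and the next-token distribution $\mathcal S(W_V^\top H^\top a)$.

**Training algorithm.** We train $W_{QK}$ and $W_V$ from zero by gradient descent with step size $\eta$ on the average cross-entropy of this prediction. We write $P_t$ for the predicted distribution after $t$ steps.

## 4 TRAINING DYNAMICS ANALYSIS OF THE SAMPLE THRESHOLD

### 4.1 Sharp Threshold

**Dataset.** There are $M$ bigrams $(c_m,y_m)$, formed from $2M$ distinct tokens. We call $c_m$ the *cue* and $y_m$ the *label*. Bigram $m$ has $k$ training sequences, each ending in $c_m$ and labeled $y_m$. The first $T-1$ tokens of a sequence are *fillers*, and each filler occurs once in the whole dataset. Thus $N=Mk$, and $k=1$ gives the dataset $\mathcal D_1$ of Anonymous (2026). By symmetry, all training sequences have the same attention vector $a(t)$.

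**Test inputs.** A *test input* for bigram $m$ has length $T$ and ends in $c_m$. Its other tokens are arbitrary, except that they include no cue and no filler of bigram $m$. It is *fresh* if none of them occurs in a training input. It is *swapped* if it comes from a training sequence of another bigram $m'$ by replacing $c_{m'}$ with $c_m$.

**Assumption 4.1.** The step size satisfies $0<\eta\le N/\max\{k,\,2\ln d\}$.

The step size in the first-token experiment of Anonymous (2026) satisfies this assumption. The much larger step in their first-token theorem does not, and we return to it in Section 4.3.

**Theorem 4.2 (Sample Threshold).** *There is a function $k^*=k^*(T,L)$ with the following property. For each $\varepsilon\in(0,1)$ there are $c_\varepsilon,C_\varepsilon>0$ such that, if $1\le L\le c_\varepsilon\ln T$, then*
$$\Big(\frac{\ln T}{32L}\Big)^L\le k^*\le\Big(\frac{110\ln T}{L}\Big)^L,$$
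*and the following hold under Assumption 4.1.*

1. ***Memorization.*** *If $k\le(1-\varepsilon)k^*$, then $a_1(t)\to1$. On every test input for bigram $m$,*
$$P_t(y_m)\le C_\varepsilon/d\qquad\text{for all }t\ge0 .$$
*On every swapped input, the probability of the wrong label $y_{m'}$ tends to $1$.*
2. ***Generalization.*** *If $k\ge(1+\varepsilon)k^*$, then $a_T(t)\to1$, and $P_t(y_m)\to1$ on every test input for bigram $m$.*

*In both cases the training loss tends to zero.*

Thus, outside the window $(1\pm\varepsilon)k^*$, the first-token sink forms exactly when the model fails to generalize.

**Corollary 4.3 (Polynomial Lower Bound).** *There is $c>0$ such that, for $L=\lfloor c\ln T\rfloor\ge1$ and under Assumption 4.1, the conclusions of Part 1 hold for every $k\le T^c/6$.*

Indeed, take $\varepsilon=1/2$ and $c=\min\{c_{1/2},1/100\}$. Then $k^*\ge e^L\ge T^c/e$.

### 4.2 The Two-Block Constant

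Define power series $F$ and $\Sigma$ by
$$(qF')'=e^{\Sigma},\qquad (q\Sigma')'=Fe^{\Sigma},\qquad F(0)=\Sigma(0)=0, \tag{1}$$
and let $q_*$ be the radius of convergence of $\Sigma$.

**Theorem 4.4 (Two Blocks).** *We have $36/5\le q_*^2\le8$. As $T\to\infty$,*
$$k^*(T,1)=(c_*+o(1))\ln T,\qquad c_*=\sqrt{\pi/2}\,/q_*\in(0.44,0.47).$$
*Moreover, let $L=1$ and $k\le(1-\varepsilon)k^*$, and let Assumption 4.1 hold. Put $\xi=\eta t\ln T/(NT)$. Uniformly over $\xi\le(1-\varepsilon)q_*$ and $j<T$,*
$$T\,a_j(t)=\exp\Sigma\Big(\xi\,\frac{\ln(T/j)}{\ln T}\Big)+o(1).$$

### 4.3 What the Lower Bound Depends On

**Proposition 4.5.** *The lower bound needs trained attention, the mask, and a restriction on the step size.*

1. *If $W_{QK}$ is held at zero, then $P_t(y_m)\to1$ on fresh inputs, for every $k\ge1$ and $\eta>0$.*
2. *Remove the mask, so that $A=\mathbf 1\mathbf 1^\top/T$. If $2^L\le T$, then $P_t(y_m)\to1$ on all test inputs, for every $k\ge2$ and $\eta>0$.*
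3. *Keep the mask, and take $L=1$, $k=3$ and $\eta=NT\ln d/3$. Then $P_2(y_m)=1-o(1)$ on fresh inputs as $T\to\infty$.*

## 5 PROOF SKETCH

This section is an outline. The appendices give complete proofs.

**A race between two blow-ups.** We measure time by a clock $\theta$ that absorbs the softmax normalizer and the size of the loss gradient. In this clock the cue's value $z$ approximately obeys $z'=ke^{z^2/2}$, which blows up at time $\sqrt{\pi/2}/k$. The fillers approximately obey a system that does not involve $k$ and blows up at a time $\theta^*(T,L)$. Equating the two times gives $k^*=\sqrt{\pi/2}/\theta^*$.

**The winner keeps its lead.** If the fillers blow up first, their order by position is preserved, and the first token takes over. The attention left for the cue then decays so quickly that its value stays bounded for the rest of training. If the cue blows up first, it gains both the largest value and most of the attention, and gradient descent preserves this state.

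**Two blocks.** For $L=1$, the causal kernel acts approximately as integration in the variable $\ln(T/j)$. The filler system then has the self-similar limit (1).

## 6 CONCLUSION

In this model, the mechanism that creates the first-token sink also sets the number of examples needed to learn a bigram. The setting is simplified. Lower blocks are frozen, only the last position is trained, and there is no MLP, normalization or residual path to the output. Such a path would let a bigram bypass attention. The results are asymptotic, the constant $c$ in Corollary 4.3 is not optimized, and we report no experiments. Whether a similar threshold governs fully trained Transformers remains open.

## REFERENCES

Anonymous. Attention sinks in Transformer-based language models: Emergence mechanisms and benign effects. Submission to ICLR 2027, 2026.

F. Barbero et al. Why do LLMs attend to the first token? arXiv:2504.02732, 2025.

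B. D. Chowdhury. Lost in the middle at birth: An exact theory of Transformer position bias. arXiv:2603.10123, 2026.

P. Flajolet and R. Sedgewick. *Analytic Combinatorics*. Cambridge University Press, 2009.

G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 1952.

R. Magen, S. Shang, Z. Xu, S. Frei, W. Hu, and G. Vardi. Benign overfitting in single-head attention. arXiv:2410.07746, 2024.

M. Pezeshki et al. Gradient starvation: A learning proclivity in neural networks. In *NeurIPS*, 2021.

Y. Ran-Milo. Attention sinks are provably necessary in softmax Transformers: Evidence from trigger-conditional tasks. arXiv:2603.11487, 2026.

K. Sakamoto and I. Sato. Benign overfitting in token selection of attention mechanism. In *ICML*, 2025.

M. E. A. Seddik. How does attention help? Insights from random matrices on signal recovery from sequence models. arXiv:2605.06826, 2026.

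Y. Tian, Y. Wang, B. Chen, and S. S. Du. Scan and snap: Understanding training dynamics and token composition in 1-layer Transformer. In *NeurIPS*, 2023.

A. Varre, M. Rofin, and N. Flammarion. Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248, 2026.

W. Walter. *Differential and Integral Inequalities*. Springer, 1970.

X. Wu, Y. Wang, S. Jegelka, and A. Jadbabaie. On the emergence of position bias in Transformers. arXiv:2502.01951, 2025.

G. Xiao, Y. Tian, B. Chen, S. Han, and M. Lewis. Efficient streaming language models with attention sinks. In *ICLR*, 2024.

## APPENDIX OVERVIEW

- **Appendix A** reduces training to two vectors and bounds the causal kernel.
- **Appendix B** defines $k^*$ and analyzes the early phase.
- **Appendices C and D** prove the two parts of Theorem 4.2.
- **Appendix E** proves Theorem 4.4 and Proposition 4.5.

**Notation.** Put $n=T-1$, $\rho=(\ln T/L)^L$ and $r=110^L\rho$. Except in Lemma A.1 and Appendix E.2, we assume that $L/\ln T$ is sufficiently small. The symbol $o(1)$ refers to $L/\ln T\to0$ with $\varepsilon$ fixed, uniformly in $k,M,d,\eta,t$. In this limit,
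$$\rho\to\infty,\qquad \rho=T^{o(1)},\qquad C^L=\rho^{o(1)}\ \text{ for each constant }C>0.$$
Inequalities between vectors or matrices are entrywise. We write $\Delta$ for the change in one step, and $\mathbf 1_{\le p}$ for the indicator of the positions up to $p$.

## A BASIC CALCULATION

Let $H_i$ be the hidden-state matrix of training sequence $i$, with rows $h_{i,j}$, and let $I_m$ index the sequences of bigram $m$. Put
$$K=I+B=\sum_{\ell=0}^L\binom L\ell A^\ell (A^\ell)^\top,\qquad \kappa=(1+T^{-2})^L,\qquad\beta=1-1/d .$$
For $i\in I_m$, let $\tilde e_i=e_{y_m}-\mathbf 1/d$.

**Lemma A.1 (Update Rules).** *At every step,*
$$W_V=\sum_iH_i^\top\alpha\,\tilde e_i^\top,\qquad W_{QK}=\beta\sum_ih_{i,T}\,U^\top H_i$$
*for vectors $\alpha,U\in\mathbb R^T$ that start at zero. The training scores are $\beta K_{TT}KU+\beta(k-1)\kappa^2U_Te_T$. With $w=K\alpha+(k-1)\kappa\alpha_Te_T$,*
$$\Delta\alpha=\gamma a,\qquad\Delta U=\gamma\,a\odot(w-(a\cdot w)\mathbf 1),\qquad\gamma=\frac\eta N\cdot\frac d{d-1+e^{a\cdot w}}.$$
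*Moreover $\sum_jU_j=0$ and $\|\alpha\|_1=\sum\gamma\to\infty$. Under Assumption 4.1, $\gamma\le1/k$ and $\gamma\,(a\cdot w)\le1/2$.*

*Proof.* Since $Ae_T=e_T/T$, the matrix $H_iH_{i'}^\top$ equals $K$ for $i=i'$, equals $\kappa e_Te_T^\top$ for distinct sequences of one bigram, and vanishes otherwise.

Assume the stated form at some step. It gives the stated scores and $H_iW_V=w\tilde e_i^\top$. The label's one-hot vector minus the predicted distribution is therefore $g_i=(N\gamma/\eta)\tilde e_i$. The negative gradients in $W_V$ and $W_{QK}$ are
$$\frac1N\sum_iH_i^\top a\,g_i^\top,\qquad \frac1N\sum_ih_{i,T}\,(H_iW_Vg_i)^\top(\operatorname{diag}a-aa^\top)H_i .$$
As $\|\tilde e_i\|^2=\beta$, the updates follow. If $\sum\gamma$ were finite, then $w$ would be bounded and $\gamma$ bounded below, a contradiction. The last claims use $a\cdot w\ge0$ and $d\zeta/(d-1+e^\zeta)\le\ln d$ for $\zeta\ge0$. The latter is checked separately for $\zeta\le\ln d$ and $\zeta\ge\ln d$. □

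Consider any input, with hidden states $H'$ and attention $a'$. Its scores, and its logits up to a common shift, are
$$\text{scores}=\beta\sum_i\langle h'_T,h_{i,T}\rangle H'H_i^\top U,\qquad \text{logit}(y_m)=\sum_{i\in I_m}a'^\top H'H_i^\top\alpha\ge0. \tag{2}$$
Tokens that are not labels have logit $0$. For a test input of bigram $m$ and $i\in I_m$, we have $H'H_i^\top=\kappa e_Te_T^\top$. Hence
$$\text{logit}(y_m)=k\kappa\,a'_T\,\alpha_T. \tag{3}$$

Define $n\times n$ matrices by
$$V_{ij}=\delta_{ij}+B_{ij}-B_{Tj},\qquad G_{ij}=V_{ij}-B_{iT}+B_{TT}.$$
They act on the first $n$ coordinates of a vector.

**Lemma A.2 (Causal Kernel).**

*(a) We have $B=\sum_fff^\top$ for a finite family of nonnegative, nonincreasing vectors $f$. The family contains $f^{(p)}=\mathbf 1_{\le p}/\sqrt{p(p+1)}$ for each $p\le n$. With $\tilde f=f-f_T\mathbf 1$,*
$$V=I+\sum_f\tilde ff^\top,\qquad G=I+\sum_f\tilde f\tilde f^\top$$
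*on the first $n$ coordinates. In particular $I\le G\le V\le K$ there, and $V-I$ and $G-I$ map nonnegative vectors to nonincreasing ones.*

*(b) The entries of $K$ are at most $2^L$, its row sums are at most $r$, and $B_{ij}\le r/j$. The operator norms of $K,V,G$ are at most $5^L$.*

*(c) For real $J$ with $j\le J\le\sqrt T$, we have $\sum_{i\le J}G_{ji}\ge(\ln(J/j)/L)^L$.*

*Proof.* (a) We have $(AA^\top)_{ij}=1/\max(i,j)$, so $AA^\top=\mathbf 1\mathbf 1^\top/T+\sum_pf^{(p)}f^{(p)\top}$. Multiplication by $A$ preserves nonnegative, nonincreasing vectors, which handles the higher powers.

(b) By (a), the largest entry is $K_{11}=2^L$ and the first row has the largest sum. For $\ell\ge1$,
$$\big((A^\top)^\ell\mathbf 1_{\le J}\big)_j=\sum_{j\le i_1\le\dots\le i_\ell\le J}\frac1{i_1\cdots i_\ell}. \tag{4}$$
Take $j=1$, $J=T$ and $\zeta=L/\ln T\le1/2$. Then (4) is at most $\zeta^{-\ell}\prod_{i\le T}(1-\zeta/i)^{-1}\le e^{4L}\rho$. The first row of $A$ is $e_1^\top$, so the first row sum of $K$ is at most $(2e^4)^L\rho\le r$. Monotonicity gives $B_{ij}\le B_{1j}\le r/j$. Hardy's inequality states that $\|A\|_{\rm op}\le2$ (Hardy et al., 1952). This bounds $\|K\|_{\rm op}$, and entrywise domination bounds the other two norms.

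(c) We have $G_{ji}\ge\delta_{ji}+B_{ji}-2r/T$ and $2r\le\sqrt T$, so the sum is at least $(B\mathbf 1_{\le J})_j$. Applying $A$ to a nonincreasing vector does not decrease any entry. Hence the sum is at least (4) with $\ell=L$, which is at least $\ln^L(J/j)/L!$. □

**Centered variables.** Put $\lambda=\beta K_{TT}$. Subtract $(B\alpha)_T$ from every entry of $w$, and $\lambda(BU)_T$ from every score. Since $\sum_jU_j=0$, the resulting values $v\ge0$ and scores $s$ satisfy
$$v_j=(V\alpha)_j+(B_{jT}-B_{TT})\alpha_T,\qquad s_j=\lambda(GU)_j\qquad(j\le n),$$
$$z:=v_T=k_1\alpha_T,\qquad s_T=\nu k_1U_T .$$
Here $k_1=1+(k-1)\kappa\ge k$ and $\nu k_1=\lambda+\beta(k-1)\kappa^2\ge\lambda$. We have $\lambda=1+O(r/T)$, and both $\nu$ and $k_1/k$ are $1+o(1)$.

Define $x_j=e^{s_j}$, $Z=\sum_jx_j$, $\bar v=a\cdot v$ and $u_j=x_j(v_j-\bar v)$. Define the clock by $\theta_0=0$ and $\Delta\theta=\gamma/Z$. Under Assumption 4.1,
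$$\Delta\alpha=x\,\Delta\theta,\qquad\Delta U=u\,\Delta\theta,\qquad 0\le\lambda x_j\bar v\,\Delta\theta\le1, \tag{5}$$
$$\Delta z=k_1x_T\Delta\theta\le2a_T,\qquad\Delta s_T=\nu(z-\bar v)\Delta z. \tag{6}$$
Since $\bar v\ge0$, summing (6) over the preceding steps gives
$$s_T\le\nu z^2/2,\qquad k_1\theta=\sum e^{-s_T}\Delta z\ge\int_0^ze^{-\nu\zeta^2/2}\,d\zeta. \tag{7}$$

## B THE EARLY PHASE

Consider the system on $\mathbb R^n\times\mathbb R^n$
$$\hat\alpha'=e^\sigma,\qquad\hat W'=e^\sigma\odot V\hat\alpha,\qquad\sigma=G\hat W,\qquad\hat\alpha(0)=\hat W(0)=0. \tag{8}$$
Let $\theta^*$ be its blow-up time, set $\sigma=\infty$ from that time on, and define
$$k^*=\sqrt{\pi/2}\,/\theta^*.$$

The right side of (8) is locally Lipschitz and nondecreasing in every coordinate on the nonnegative orthant. We use the comparison principle for such systems (Walter, 1970). It says that a nonnegative, locally Lipschitz function starting at zero and satisfying the differential equations with $\ge$ almost everywhere stays above the solution. With $\le$, it stays below.

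**Lemma B.1 (Blow-up Time).** *Let $\theta<\theta^*$.*

*(a) For every $j$, $\theta^*-\theta\le\sqrt{\pi/2}\,e^{-\sigma_j(\theta)}$.*

*(b) If $0<\delta\le1/2$ and $e^{\sigma_j(\theta)}\ge X$ for all $j\le T^\delta$, then $\theta^*-\theta\le16^L/(X\delta^L\rho)$.*

*(c) $\sqrt{\pi/2}/r\le\theta^*\le32^L/\rho$.*

Part (c) gives the bounds on $k^*$ in Theorem 4.2, and shows that $\theta^*=\rho^{-1+o(1)}$.

*Proof.* (a) Let $\zeta$ be the increase of $\hat\alpha_j$ after time $\theta$. Since $G,V\ge I$, we have $\sigma_j'\ge\zeta\zeta'$. Thus $\zeta'\ge e^{\sigma_j(\theta)+\zeta^2/2}$, and integration gives the claim.

(b) Put $J_i=T^{\delta4^{-i}}$, $X_i=16^{iL}X$ and $\rho_i=(\delta4^{-i-1})^L\rho$. Suppose that $e^{\sigma_j}\ge X_i$ for all $j\le J_i$ at some time. After a further time $\tau$, Lemma A.2(c) gives $(V\hat\alpha)_j\ge X_i\rho_i\tau$ for $j\le\sqrt{J_i}$. For these $j$, the coordinate $\hat W_j$ has grown by at least $X_i^2\rho_i\tau^2/2$. By the same lemma, $\sigma_j$ has grown by at least $(X_i\rho_i\tau)^2/2$ for $j\le J_{i+1}$.

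The supposition therefore holds for $i+1$ after time $\tau_i=\sqrt{2L\ln16}/(X_i\rho_i)$. Position $1$ lies in every range, so blow-up occurs within
$$\sum_{i\ge0}\tau_i\le\frac{\frac43\sqrt{2L\ln16}\;4^L}{X\delta^L\rho}\le\frac{16^L}{X\delta^L\rho}.$$

(c) For the upper bound, use (b) with $\theta=0$, $X=1$ and $\delta=1/2$. For the lower bound, let $\zeta'=re^{\zeta^2/2}$ and $\zeta(0)=0$. The pair $(\zeta\mathbf 1/r,\ \zeta^2\mathbf 1/(2r))$ satisfies (8) with $\ge$ and exists until time $\sqrt{\pi/2}/r$. □

From now on, put $X=\rho^{1.1}$. Let $t_0$ be the first step at which $\max_{j\le n}x_j\ge X$ or $z\ge T^{1/4}$.

**Lemma B.2 (Early Phase).** *Under Assumption 4.1, $t_0$ is finite. With $\delta=\rho^{-0.1}$, every $t\le t_0$ satisfies $\theta_t<e^\delta\theta^*$ and*
$$\sigma_j(e^{-\delta}\theta_t)-\delta\le s_j\le\sigma_j(e^{\delta}\theta_t)+\delta\qquad(j\le n), \tag{9}$$
$$\sum_{j\le n}x_j=(1+o(1))T,\qquad\sum_{j\le n}x_jv_j\le T\rho^{-0.7},\qquad\max_{j\le n}v_j\le\rho^2. \tag{10}$$
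*If $\max_{j\le n}x_j\ge X$ at step $t_0$, then $\theta_{t_0}=(1+o(1))\theta^*$.*

*Proof.* Interpolate $\alpha$ and $U$ linearly in $\theta$, and keep $x,s,v,\bar v,z$ constant on each $[\theta_t,\theta_{t+1})$. In this proof, vectors are restricted to their first $n$ coordinates, and $\|\cdot\|$ is the root mean square. Define
$$W(\theta)=\int_0^\theta x\odot V\alpha .$$
We prove the bounds by induction on $t\le t_0$, together with $W_j(\theta_t)\le1$ for $j>\sqrt T$. They hold at $t=0$. Assume that they hold before step $t$. All estimates below are on $[0,\theta_t]$.

*Step 1: crude bounds.* Each earlier step has $Z\ge T/2$ and $\Delta\theta\le2/T$. Hence $\theta_t\le2\theta^*$, $\alpha_j\le2X\theta^*$ and $z\le T^{1/4}+2$. Lemma A.2(b) gives
$$v_j\le\rho^2,\qquad|v_j-(V\alpha)_j|\le T^{-0.7}.$$
Each earlier step changes $U_j$ by $O(XT^{-3/4})$. Therefore
$$|s_j-\lambda(GU)_j|\le T^{-0.7},\qquad s_j\le\ln X+T^{-0.7}.$$
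Before step $t$ we also have $\bar v\le2\rho^{-0.7}+2x_Tz/T$. By (6), $\int2x_Tz/T\le z^2/T\le2T^{-1/2}$.

*Step 2: comparison with (8).* Substituting these bounds into $U_j=\int x_j(v_j-\bar v)$ gives
$$W_j-2\rho^{-0.7}\alpha_j-T^{-0.4}\le U_j\le W_j+T^{-0.4}.$$
Since $V\ge I$, we have $W_j\ge\alpha_j^2/2$, and so $2\rho^{-0.7}\alpha_j\le\rho^{-0.2}W_j+2\rho^{-1.2}$. Multiplying by $\lambda G$ gives
$$|s_j-(GW)_j|\le2\rho^{-0.2}(GW)_j+\rho^{-0.15}.$$
As $s_j\le\ln X+1$, it follows that
$$(GW)_j\le2\ln X,\qquad|s_j-(GW)_j|\le\delta. \tag{11}$$
Thus $(\alpha,W)$ satisfies (8) with each right side multiplied by a factor in $[e^{-\delta},e^\delta]$. The comparison principle gives $\theta_t<e^\delta\theta^*$ and (9).

*Step 3: most positions barely move.* Let $i\le\sqrt T<j\le n$. The vector $(G-I)W$ is nonincreasing. At each earlier step, (11) and $W_j\le1$ therefore give $s_j\le s_i+1+2\delta$, so $x_j\le3x_i$. It follows in turn that $\alpha_j\le3\alpha_i$, that $(V\alpha)_j\le3(V\alpha)_i$, and that $W_j\le9W_i$. Lemma A.2(c) gives
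$$2\ln X\ge(GW)_1\ge2^{-L}\rho\min_{i\le\sqrt T}W_i .$$
Hence $W_j\le\rho^{-1+o(1)}\le1$ for $j>\sqrt T$. The remaining coordinates are at most $2\ln X$. So $\|W\|$ and $\|GW\|$ are at most $\rho^{-1+o(1)}$.

Let $E=e^{GW}\le2X$. From $1\le E_j\le1+E_j(GW)_j$ we get $\|E\|\le\rho^{0.1+o(1)}$. The mean of $E$ lies between $1$ and $1+\|E\|\|GW\|=1+o(1)$. By (11), $x$ also has mean $1+o(1)$ and norm at most $\rho^{0.1+o(1)}$. Integration shows that $\|\alpha\|$, and hence $\|v\|$, is at most $\rho^{-0.9+o(1)}$. Cauchy–Schwarz gives $\sum_{j\le n}x_jv_j\le T\rho^{-0.8+o(1)}$. This closes the induction.

If $t_0$ were infinite, all $T$ coordinates of $\alpha$ would be bounded, contradicting Lemma A.1. Finally, suppose that $x_j\ge X$ at step $t_0$ for some $j\le n$. Then (9) and Lemma B.1(a) give $\theta^*-e^\delta\theta_{t_0}\le2/X=o(\theta^*)$. □

## C BELOW THE THRESHOLD

Let $k\le(1-\varepsilon)k^*$. Lemma B.2 gives $k_1\theta_{t_0}\le(1-\varepsilon+o(1))\sqrt{\pi/2}$. By (7), $z(t_0)\le C_0$ for a constant $C_0=C_0(\varepsilon)$. In particular, $\max_{j\le n}x_j\ge X$ at step $t_0$.

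Put $C=e^{(C_0+1)^2}$ and $Y=\sum_{j=2}^nx_j$. Call a step *ordered* if
$$x_1\ge\dots\ge x_n\ge x_T/C,\qquad\alpha_1\ge\dots\ge\alpha_n\ge\alpha_T/C .$$

**Lemma C.1 (Order Preservation).** *At an ordered step:*

*(a) the next step also satisfies $x_1\ge\dots\ge x_n$;*

*(b) $\Delta\big[(s_T-s_n)_+\big]\le\Delta(z^2)$;*

*(c) $\Delta(s_1-s_j)\ge a_1Y\alpha_1\Delta\theta/9$ for $2\le j\le n$.*

*Proof.* Put $Q_p=\sum_{i\le p}\alpha_i$, $S_p=\sum_{i\le p}u_i$ and $\Gamma=x_nQ_n$. Since the step is ordered and $k\le r$,
$$Q_p\ge pQ_n/n\quad(p\le n),\qquad x_Tz\le C^2k_1\Gamma/n\le T^{-1/2}\Gamma .$$
For $j<n$, Lemma A.2(a) gives
$$v_j-v_{j+1}\ge\sum_f(f_j-f_{j+1})\,\tilde f\cdot\alpha\ge\frac{Q_j}{j(j+1)}\ge\frac{Q_n}{n^2}. \tag{12}$$
For $p\le n$,
$$S_p=\frac1Z\sum_{i\le p<l}x_ix_l(v_i-v_l)\ge(a_1+\dots+a_p)\Big(\sum_{p<l\le n}x_l(v_p-v_l)-x_Tz\Big).$$
By (12), the inner sum is nonnegative. It is at least $\Gamma/8$ when $p\le n/2$, and at least $Y\alpha_1/2$ when $p=1$. Hence $S_p\ge-x_Tz$ for all $p\le n$, $S_p\ge0$ for $p\le n/2$, and
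$$u_1=S_1\ge a_1\max\{\Gamma/9,\ Y\alpha_1/3\}. \tag{13}$$
Also $x_nQ_p+S_p\ge0$ for every $p\le n$, because $x_nQ_p\ge\Gamma/2$ when $p>n/2$.

Write $\tilde f=\sum_{p\le n}(f_p-f_{p+1})\mathbf 1_{\le p}$ and $n'=\lfloor n/2\rfloor+1$. The bounds on $S_p$ give
$$\tilde f\cdot(x_n\alpha+u)\ge0,\qquad\tilde f\cdot u\ge-x_Tz\,f_{n'}. \tag{14}$$

(a) Since $0\le x_j-x_{j+1}\le x_j(s_j-s_{j+1})$,
$$u_j-u_{j+1}\ge x_n(v_j-v_{j+1})-x_j\bar v\,(s_j-s_{j+1}).$$
Add $\sum_f(f_j-f_{j+1})\tilde f\cdot u$ to both sides and use (12) and (14). This yields
$$(Gu)_j-(Gu)_{j+1}\ge-x_j\bar v\,(s_j-s_{j+1}).$$
By (5), the gap $s_j-s_{j+1}$ remains nonnegative.

(b) By (14), $\Delta s_n\ge-\lambda(x_n\bar v+x_TzB_{nn'})\Delta\theta$, where $B_{nn'}=o(1)$. By (6) and $\nu k_1\ge\lambda$, we have $\Delta s_T\le\nu z\Delta z-\lambda x_T\bar v\Delta\theta$. Subtracting and using (5),
$$\Delta(s_T-s_n)\le2z\Delta z+\lambda(x_n-x_T)\bar v\,\Delta\theta\le\Delta(z^2)+(s_n-s_T)_+ .$$
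This implies (b).

(c) The order and $u_1\ge0$ give $u_1\ge u_j$. In $\sum_f(f_1-f_j)\tilde f\cdot u$, the vector $f^{(1)}$ contributes $u_1/2$. By (14), the others contribute at least $-x_TzB_{1n'}$. Since $a_1\ge1/(2T)$, inequality (13) gives $x_Tz\le18\sqrt T\,u_1$. Since $B_{1n'}\le2r/n$, we obtain
$$\lambda\big((Gu)_1-(Gu)_j\big)\ge(1/2-o(1))\,u_1\ge u_1/3 .$$
Now apply (13). □

**Proof of Theorem 4.2, Part 1.** Let $t_1\in(t_0,\infty]$ be the first step with $z>C_0+1$. All earlier steps are ordered, by induction. Indeed, (a) preserves the order of the fillers, (b) gives $s_T-s_n\le z^2$, and $\alpha$ inherits its inequalities from $x$.

Put $R=x_1/Y$. Its value $R_0$ at step $t_0$ is at least $X/(2T)$. Let $\zeta=\alpha_1-\alpha_1(t_0)$, so that $\Delta\zeta=x_1\Delta\theta\le1$. For $t_0\le t<t_1$ we have $Z\le x_1+2Y$, and (c) gives
$$\Delta\ln R\ge\frac{\zeta\,\Delta\zeta}{9(R+2)}.$$
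Since $\Delta R\ge R\,\Delta\ln R$, summation yields
$$R-R_0+2\ln(R/R_0)\ge(\zeta-1)_+^2/18. \tag{15}$$
One of $R-R_0$ and $2\ln(R/R_0)$ is at least half of the right side. Therefore
$$\frac1R\le\frac1{R_0+(\zeta-1)_+^2/36}+\frac{e^{-(\zeta-1)_+^2/72}}{R_0}.$$
The right side is nonincreasing in $\zeta$, and $\Delta\zeta\le1$. Comparison with an integral gives
$$\sum_{t_0\le t<t_1}\frac{\Delta\zeta}R=O\big(R_0^{-1}+R_0^{-1/2}\big)=O(T/X).$$
On these steps,
$$\Delta z=k_1\frac{x_T}{x_1}\Delta\zeta\le\frac{Ck_1}{n-1}\cdot\frac{\Delta\zeta}R .$$
So $z$ increases by $O(Ck/X)=o(1)$ in total, and $t_1=\infty$.

Every step is now ordered, so $\alpha_1\ge\|\alpha\|_1/(n+C)\to\infty$. By (15), $R\to\infty$, and $a_1\ge R/(R+2)\to1$. The training margin $a\cdot w\ge a_1\alpha_1$ diverges, so the training loss vanishes.

On a test input, (3) bounds the logit of $y_m$ by $\kappa z\le2C_0+2$. All $d$ logits are nonnegative, so $P_t(y_m)\le e^{2C_0+2}/d$ at every step.

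Suppose that the input is swapped from a sequence $i\in I_{m'}$. Causal averaging gives $\langle h'_j,h_{i,1}\rangle\ge1/T$ for every $j$. By (2), the logit of $y_{m'}$ is at least $\alpha_1/T\to\infty$. All logits other than those of $y_m$ and $y_{m'}$ are zero. □

## D ABOVE THE THRESHOLD

**Proof of Theorem 4.2, Part 2.** Let $k\ge(1+\varepsilon)k^*$. Then $4^L/k=o(1)$.

*The cue wins the race.* Let $t\le t_0$. By (10), the attention-weighted mean of the filler values is at most $\mu=2\rho^{-0.7}$. Also $a_T\le2x_T/T$ and $1-a_T\ge1/(1+2x_T/T)$. Equation (6) gives
$$\Delta s_T\ge\nu(1-a_T)(z-\mu)\Delta z. \tag{16}$$
Until $x_T$ first exceeds $\sqrt T$, we have $\Delta z\le4/\sqrt T$, and summing (16) gives $s_T\ge(1-o(1))z^2/2-o(1)z$. These steps contribute a Riemann sum of size at most $\sqrt{\pi/2}+o(1)$ to
$$k_1\theta_{t_0}=\sum_{t<t_0}e^{-s_T}\Delta z .$$
Once $x_T>\sqrt T$, (7) forces $z\ge1$, so $s_T$ is nondecreasing until $t_0$. The remaining steps contribute at most $(T^{1/4}+2)/\sqrt T$. Hence $\theta_{t_0}\le(1+o(1))\theta^*/(1+\varepsilon)$. By the last claim of Lemma B.2, $z(t_0)\ge T^{1/4}$.

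At the first step with $z\ge1$, we have $z\le3$, and $s_T\ge-1$ by (16). From then until $t_0$, the inequality $\Delta x_T\ge x_T\Delta s_T$ and (16) give
$$\Delta(s_T+2x_T/T)\ge z\,\Delta z/2 .$$
So $\ln x_T+2x_T/T\ge\sqrt T/5$ at step $t_0$. Together with (10), this shows that step $t_0$ satisfies
$$a_T\ge1/2,\qquad z\ge\max_{j\le n}v_j. \tag{17}$$

*The cue keeps its lead.* Suppose that (17) holds, and put $D=z-\bar v=\sum_ja_j(z-v_j)\ge0$. Since $|v_j-\bar v|\le(z-v_j)+D$,
$$\Delta U_T\ge\gamma D/2,\qquad\|\Delta U\|_1\le2\gamma D. \tag{18}$$
The entries of $K$ and $G$ are at most $2^L$. For $j\le n$ it follows that
$$\Delta(z-v_j)\ge(k/2-2^L)\gamma\ge\gamma,\qquad\Delta(s_T-s_j)\ge(\nu k/2-2^{L+1}\lambda)\gamma D\ge\gamma D .$$
So (17) persists, $a_T$ is nondecreasing, and $\min_{j\le n}(z-v_j)\to\infty$.

If $a_T$ had a limit below $1$, then $D\to\infty$ and all the score gaps would diverge, a contradiction. Thus $a_T\to1$. Consequently $\alpha_T/\|\alpha\|_1\to1$, the training loss vanishes, and $U$ is unbounded. By (18), $\|U\|_1-4U_T$ is bounded above, so $U_T\to\infty$.

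*Test inputs.* A test input for bigram $m$ shares only fillers with the sequences outside $I_m$, and each filler belongs to one sequence. Each hidden state consists of $2^L$ probability vectors. Hence
$$\sum_{i\notin I_m}\langle h'_j,h_{i,l}\rangle\le2^L\qquad\text{for all }j,l.$$
In (2), these sequences change each score by at most $4^L\|U\|_1$. The sequences in $I_m$ add $\beta k\kappa^2U_T$ to the last score only. Since $4^L/k=o(1)$, we get $a'_T\to1$. The logit of $y_m$ is $k\kappa a'_T\alpha_T$, and every other logit is at most $2^L\|\alpha\|_1$. Therefore $P_t(y_m)\to1$. □

## E REMAINING PROOFS

### E.1 Proof of Theorem 4.4

*Bounds on $q_*$.* Equation (1) expresses each Taylor coefficient as a polynomial, with nonnegative coefficients, in those of lower order. By induction, a pair of nonnegative series that vanishes at zero and satisfies (1) with coefficientwise $\ge$ dominates $(F,\Sigma)$. With $\le$, it is dominated by $(F,\Sigma)$.

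For $0<b\le2$, put
$$\omega=1-q^2/(4b),\qquad\Sigma_b=-b\ln\omega,\qquad F_b=q\,\omega^{b-2}.$$
Then $(q\Sigma_b')'=q\omega^{-2}=F_be^{\Sigma_b}$. Write $(b)_i$ for the rising factorial. The coefficients of $(q^2/4b)^i$ in $(qF_b')'$ and in $e^{\Sigma_b}$ are, respectively,
$$(2i+1)^2(2-b)_i/i!\qquad\text{and}\qquad(b)_i/i!.$$
For $b=2$ the first is at most the second, so $q_*^2\le8$. For $b=9/5$ the first is at least the second, because $(2i+3)^2(i+\frac15)\ge(2i+1)^2(i+\frac95)$. So $q_*^2\ge36/5$.

We also need
$$\limsup_{q\uparrow q_*}\,(q_*-q)e^{\Sigma(q)}=\infty. \tag{19}$$
Otherwise, integrating (1) twice shows that $F$ is bounded near $q_*$, and then that $\Sigma$ is bounded. Their derivatives are then bounded too, so the solution extends analytically past $q_*$. This contradicts Pringsheim's theorem, which says that a power series with nonnegative coefficients and finite radius of convergence $q_*$ is singular at $q_*$ (Flajolet & Sedgewick, 2009).

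*The limit of (8).* For $L=1$ we have $V_{ij}=G_{ij}=\delta_{ij}+1/\max(i,j)-1/T$. Put $\Lambda=\ln T$ and $\chi_j=\ln(T/j)/\Lambda$. For $\phi\in C^1[0,1]$, comparing $\sum_{i>j}\phi(\chi_i)/i$ with an integral gives
$$\frac1\Lambda\sum_iG_{ji}\,\phi(\chi_i)=\int_0^{\chi_j}\phi+O\big(\|\phi\|_{C^1}/\Lambda\big).$$
In the time $\xi=\Lambda\theta$, the pair $(\Lambda\hat\alpha,\Lambda\hat W)$ solves (8) with both matrices replaced by $G/\Lambda$, whose row sums are bounded. By (1) and the last display, the vectors with entries $\xi F'(\xi\chi_j)$ and $\xi\Sigma'(\xi\chi_j)$ solve the same system up to $O(1/\Lambda)$. On each compact subinterval of $[0,q_*)$, Grönwall's inequality in the maximum norm gives
$$\sigma_j(\xi/\Lambda)=\Sigma(\xi\chi_j)+O(1/\Lambda). \tag{20}$$
In particular, $\liminf\Lambda\theta^*\ge q_*$.

For the converse, fix $\delta\in(0,1/2]$ and apply Lemma B.1(b) at $\xi=(1-\delta)q_*$. Since $\chi_j\ge1-\delta$ for $j\le T^\delta$,
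$$\limsup_{T\to\infty}\Lambda\theta^*\le q_*+\frac{16}{\delta\exp\Sigma((1-\delta)^2q_*)}.$$
By (19), the last term can be made arbitrarily small. Thus $\Lambda\theta^*\to q_*$, which gives the formula for $k^*$.

*The profile.* Let $k\le(1-\varepsilon)k^*$ and $t\le t_0$. Appendix C and (7) show that $z$ and $x_T$ are bounded. By (10), $Z=(1+o(1))T$ and $a\cdot w=\bar v+\|\alpha\|_1/T=o(1)$. Hence $\theta_t=(1+o(1))\eta t/(NT)$. Since $\theta_{t_0}=(1+o(1))q_*/\Lambda$, all the steps in the statement precede $t_0$. The profile follows from (9) and (20). □

### E.2 Proof of Proposition 4.5

*Part 1.* The calculation for $W_V$ in Lemma A.1 still applies. Attention stays uniform, so $\alpha_T=\|\alpha\|_1/T\to\infty$. On a fresh input, (3) diverges and every other logit is zero.

*Part 2.* Put $b=(2^L-1)/T^2$. Without the mask, $H_iH_i^\top=I+Tb\,\mathbf 1\mathbf 1^\top$. For distinct sequences of one bigram, $H_iH_{i'}^\top=e_Te_T^\top+b\,\mathbf 1\mathbf 1^\top$. The proof of Lemma A.1 applies with these matrices, and (2) remains valid.

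All fillers are now interchangeable. Thus $U_j=-U_T/n$ for $j\le n$, the gap between the cue's score and a filler's score is a fixed positive multiple of $U_T$, and
$$\Delta U_T=\gamma\,a_T(1-a_T)(k\alpha_T-\alpha_1).$$
For $k\ge2$, induction gives $U_T\ge0$, $a_T\ge a_1$ and $k\alpha_T-\alpha_1\ge\alpha_T\ge\|\alpha\|_1/T$. So $U_T$ is nondecreasing. It cannot stay bounded, since $\sum\gamma=\infty$. Hence $a_T\to1$ and $\alpha_T/\|\alpha\|_1\to1$.

On a test input, the sequences in $I_m$ add $\beta k(1+b)U_T$ to the cue's score. The other sequences can only lower the scores of fillers. So $a'_T\to1$. The logit of $y_m$ is at least $ka'_T\alpha_T$, and every other logit is at most $\alpha_1+Tb\|\alpha\|_1$. Since $Tb<1$ and $k\ge2$, the difference diverges.

*Part 3.* Put $b=\ln d/3$ and $\mathcal H=\sum_{j\le T}1/j$. After one step, $\alpha=b\mathbf 1$ and $U=0$. Since $\mathbf 1^\top AA^\top\mathbf 1=2T-\mathcal H$, for large $T$ we have
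$$w_T=b(2+2\kappa),\qquad a\cdot w=b\big(3+(2\kappa-\mathcal H)/T\big)\le\ln d .$$
The second step therefore has $\gamma\ge\eta/(2N)$. After it, $\alpha_T\ge3b/2$ and $U_T\ge b^2/2$.

On a fresh input, the cue's score is $3\beta\kappa^2U_T\ge(\ln d)^2/9$ and the other scores are zero. Since $d\ge T$, we get $a'_T=1-o(1)$. By (3), the logit of $y_m$ is at least $(3/2-o(1))\ln d$, while every other logit is zero. □
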